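# Lorenz curves that meet the Gini-stable ones: sharp conditions for a generalised Pareto limit under affine growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study information production processes in which an ordered normalised vector gains one element at a time through an affine redistribution. Bertoli-Barsotti, Gagolewski, Siudem, and Żogała-Siudem showed that holding the Gini index at $G$ produces Lorenz curves $L^{(N,G)}$ that tend to the curve of a generalised Pareto distribution. We replace Gini stability by a much weaker requirement: the $N$-th curve need only have one interior point in common with $L^{(N,G)}$, and this point may move freely with $N$.

For $G\le 1/2$, this forces the same limit. The worst-case distance from $L^{(N,G)}$ is of exact order $N^{-(1-2G)/G}$ for $G<1/2$ and $1/\log N$ for $G=1/2$. For $G>1/2$, the location of the point matters. Suppose that it avoids the top fraction $\varepsilon_N$ of the sources, with $\varepsilon_N$ nonincreasing and $N\varepsilon_N$ nondecreasing. Then the limit is guaranteed if and only if $\sum_N \varepsilon_N^{1-1/(2G)}/(N\log(1/\varepsilon_N))=\infty$.

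We also settle the case where the parameter of the reference curve merely tends to $G$. It follows that for $G<1/2$, and in general only then, the Gini index can be replaced by any Schur-convex index whose level singles out $G$ among the Gini-stable vectors.

## 1. Introduction

An information production process describes how items, such as citations, are shared among a growing collection of sources, such as papers (Egghe, 1990, 2005). One of its simplest discrete versions is affine: when a source joins, the existing shares shrink by a common factor, and the released amount is split equally among all sources. This rule underlies the rank-size model of Siudem et al. (2020), whose solution Siudem et al. (2022) identified with the expected order statistics of a Pareto Type II sample.

Bertoli-Barsotti et al. (2024a) chose the shrinking factors so that the Gini index always equals $G$. They computed the resulting Lorenz curves $L^{(N,G)}$ and proved that the limits $L^{(\infty,G)}$ are precisely the Lorenz curves of the finite-mean Generalised Pareto Distributions (GPDs; Pickands, 1975). A follow-up paper evaluates other inequality indices along the same process (Bertoli-Barsotti et al., 2024b). These results rest on an explicit formula, which is available because Gini stability determines every coefficient. Processes governed by other measures of inequality were left for future research.

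In this paper, we determine how little of Gini stability the GPD limit needs. We allow any initial vector and any affine coefficients. We ask only that the $N$-th Lorenz curve *meet* $L^{(N,G)}$ somewhere in $(0,1)$. This happens whenever the two vectors have the same Gini index, or the same value of any other strictly Schur-convex index, even one chosen anew at each step.

The answer changes at $G=1/2$, the exponential case. For $G\le1/2$, one common point always suffices, and we find the optimal rate (Proposition 1). For $G>1/2$, the point must not lie too close to the top of the ranking. Under a monotonicity assumption on the excluded group, we give a necessary and sufficient condition (Proposition 2). Proposition 3 gives the corresponding condition when $G$ is replaced by a sequence $G_N\to G$, and Corollary 1 applies it to other indices.

Section 2 fixes the terminology. In Section 3, we reduce the problem to sequences in which each term lies between the averages of its predecessors over trailing windows. Section 4 presents the limit theorems and compares them with the closest work on averaging, in particular that of Lepsveridze and Mossel (2026). The proofs are in the Appendix.

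## 2. Preliminaries

### 2.1. Lorenz curves and their common points

Let $\wp_+^{(N)}$ consist of the vectors $\boldsymbol p$ with $p_1\ge\dots\ge p_N>0$ and $\sum_i p_i=1$, and write $\Sigma_j^p=p_1+\dots+p_j$. The Lorenz curve $L^p$ is the polygon with the nodes $L^p(1-j/N)=1-\Sigma_j^p$, $j=0,\dots,N$. Its distance below the diagonal at $u=1-j/N$ is
$$D_j^p=\Sigma_j^p-j/N .$$
Thus values of $u$ close to $1$ correspond to the top of the ranking. We denote the supremum norm on $[0,1]$ by $\|\cdot\|$.

Two Lorenz curves *meet at* $u$ if $0<u<1$ and they take the same value at $u$.

A real-valued index $I$ is *Schur-convex* if $I(\boldsymbol p)\le I(\boldsymbol q)$ whenever $\boldsymbol p$ and $\boldsymbol q$ have the same length and $L^p\ge L^q$. It is *strictly* Schur-convex if this inequality is strict for $\boldsymbol p\ne\boldsymbol q$ (Marshall et al., 2011).

**Remark 1.** If two curves do not meet, then one lies strictly above the other on $(0,1)$. Hence vectors of equal length that agree on some strictly Schur-convex index have curves that meet.

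### 2.2. Affine processes

An *affine process* starts from any $\boldsymbol p^{(N_0)}\in\wp_+^{(N_0)}$ and continues by
$$\boldsymbol p^{(N+1)}=\left(a_N+b_Np_1^{(N)},\dots,a_N+b_Np_N^{(N)},a_N\right),\qquad a_N=\frac{1-b_N}{N+1},\tag{1}$$
with arbitrary $b_N\in(0,1)$. We write $L^{(N)}$ and $D_j^{(N)}$ for the quantities associated with $\boldsymbol p^{(N)}$.

Such a process is encoded by a single sequence. Put $T_0=0$ and $T_k-T_{k-1}=k\big(p_k^{(N_0)}-p_{k+1}^{(N_0)}\big)$ for $k\le N_0$, where $p_{N_0+1}^{(N_0)}=0$. For $N\ge N_0$, put $T_{N+1}=T_N/b_N$. By induction,
$$p_i^{(N)}=\frac1{T_N}\sum_{k=i}^N\frac{T_k-T_{k-1}}{k}.\tag{2}$$
Conversely, Eq. (2) turns every nondecreasing, eventually strictly increasing sequence with $T_0=0$ into an affine process.

### 2.3. The Gini-stable process and its limit

For $G\in(0,1)$, let $\theta=1/G-1$. The Gini-stable process $\boldsymbol p^{(N,G)}$ starts from the vector $(1)$ and uses $b_N=N/(N+\theta)$. It is encoded by
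$$t_N=\prod_{k=1}^{N-1}\left(1+\frac\theta k\right)\sim\frac{N^\theta}{\Gamma(1+\theta)}.$$
We denote its curves by $L^{(N,G)}$ and their distances from the diagonal by $D_j^{(N,G)}$.

Bertoli-Barsotti et al. (2024a, Proposition 2 and Eq. (8)) proved that $L^{(N,G)}$ is nonincreasing in $N$ and converges to the curve given by
$$L^{(\infty,G)}(1-v)=1-v-v\int_v^1s^{\theta-2}\,ds,\qquad 0<v\le1,\tag{3}$$
and $L^{(\infty,G)}(1)=1$. The convergence is uniform, since the curves are monotone and the limit is continuous.

The limit belongs to a scaled beta distribution for $G<1/2$ and to the exponential distribution for $G=1/2$. For $G>1/2$, it belongs to the Pareto Type II distribution with shape parameter
$$\alpha=\frac{G}{2G-1}=\frac1{1-\theta}.$$

## 3. Processes that meet the Gini-stable curves

### 3.1. Freedom left by a common point

Gini stability leaves one choice of $b_N$ at each step. The requirement that $L^{(N)}$ meet $L^{(N,G)}$ generally leaves an interval of choices, and the Gini index may fluctuate.

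**Example 1.** For $G=1/3$, the Gini-stable vectors are proportional to $(N,N-1,\dots,1)$. Start instead from $\boldsymbol p^{(3)}=(5/12,5/12,2/12)$, and take $b_3=0.9$ and $b_4=0.5$. Then
$$\boldsymbol p^{(4)}=(0.4,\,0.4,\,0.175,\,0.025),\qquad \boldsymbol p^{(5)}=(0.3,\,0.3,\,0.1875,\,0.1125,\,0.1).$$
These three vectors agree with their Gini-stable counterparts in the smallest share, the largest share, and the sum of the two largest shares, respectively. Their curves therefore meet $L^{(N,1/3)}$. Their normalised Gini indices are $0.25$, $0.45$, and about $0.29$.

### 3.2. Reduction to averages over trailing windows

Fix $G$. For an affine process and $1\le j<N$, define
$$R_k=\frac{T_k}{t_k},\qquad w_k=\frac{t_k}{k(k+1)},\qquad A_{j,N}=\frac{\sum_{k=j}^{N-1}w_kR_k}{\sum_{k=j}^{N-1}w_k}.$$

**Lemma 1.** *We have*
$$D_j^{(N)}=\frac{j}{T_N}\sum_{k=j}^{N-1}\frac{T_k}{k(k+1)},\qquad\text{and hence}\qquad\frac{D_j^{(N)}}{D_j^{(N,G)}}=\frac{A_{j,N}}{R_N}.\tag{4}$$
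*For $1\le J<N$, the curves $L^{(N)}$ and $L^{(N,G)}$ meet at some $u\le1-J/N$ if and only if*
$$\min_{J\le j<N}A_{j,N}\le R_N\le\max_{J\le j<N}A_{j,N}.\tag{5}$$
*If they meet at all, then (5) holds with $J=1$.*

**Proof.** See Appendix A.1. □

Eq. (4) also shows that $D_j^{(N,G)}$ is continuous and strictly increasing in $G$, because so is $t_k/t_N$ for $k<N$.

The identity $t_{k+1}/(k+1)-t_k/k=(\theta-1)w_k$ gives the total weight:
$$W_N=\sum_{k=1}^{N-1}w_k=\begin{cases}\dfrac{t_N/N-1}{\theta-1},&G\ne\frac12,\\[2mm] \sum_{k=2}^N 1/k,&G=\frac12.\end{cases}\tag{6}$$
Thus $W_N$ is of order $N^{(1-2G)/G}$ for $G<1/2$, is of order $\log N$ for $G=1/2$, and is bounded for $G>1/2$.

## 4. The limiting case as $N\to\infty$

### 4.1. A common point anywhere

**Proposition 1.** *Let $G\in(0,1)$.*

(i) *Suppose that the curve $L^{(N)}$ of an affine process meets $L^{(N,G)}$ for every $N\ge N_1\ge2$. Then there is a constant $C$, depending only on $G$ and $\boldsymbol p^{(N_1)}$, such that for all $N\ge N_1$ and $u\in[0,1]$,*
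$$\left|L^{(N)}(u)-L^{(N,G)}(u)\right|\le\frac{C}{W_N}\left(u-L^{(N,G)}(u)\right).$$

(ii) *There is such a process for which $L^{(N)}(1/2)-L^{(N,G)}(1/2)\ge G/(4W_N)$ for infinitely many $N$.*

*Consequently, all these processes converge to $L^{(\infty,G)}$ if and only if $G\le1/2$.*

**Proof.** See Appendix A.3. □

By Remark 1, part (i) applies whenever $I_N(\boldsymbol p^{(N)})=I_N(\boldsymbol p^{(N,G)})$ for some strictly Schur-convex indices $I_N$. The bound does not depend on which indices are used.

**Remark 2.** For $G=1/3$, all the weights $w_k$ are equal. Sequences in which every term is the plain mean of some number of its immediate predecessors appear in Problem A4 of the 2018 International Mathematical Olympiad shortlist (IMO, 2018). The idea of tracking the largest and the smallest trailing average comes from its solution, and Lemma 2 below is a weighted, one-sided version of that argument.

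### 4.2. Heavy tails and the location of the common point

Let $G>1/2$. We now keep the common point away from the top of the ranking.

Call $(\varepsilon_N)_{N\ge N_1}$ an *exclusion sequence* if $\varepsilon_N\in(0,1/2]$, $\varepsilon_N$ is nonincreasing, and $N\varepsilon_N$ is nondecreasing. In words, the excluded group does not shrink in number and does not grow as a fraction of all sources.

An affine process is *$(G,\varepsilon)$-admissible* if, for all large $N$, its curve meets $L^{(N,G)}$ at some $u_N\le1-\varepsilon_N$. The Gini-stable process is admissible for every exclusion sequence. Put
$$S_N=\sum_{k=N_1}^N\frac{\varepsilon_k^{1/(2\alpha)}}{k\log(1/\varepsilon_k)}.$$

**Proposition 2.** *Let $G>1/2$ and let $(\varepsilon_N)$ be an exclusion sequence. Every $(G,\varepsilon)$-admissible process converges uniformly to $L^{(\infty,G)}$ if and only if $S_N\to\infty$.*

*More precisely, there are positive constants $\varepsilon_*,c_1,c_2$, depending only on $G$, such that if $\varepsilon_N\le\varepsilon_*$ for large $N$, then:*

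(i) *every admissible process satisfies $\|L^{(N)}-L^{(N,G)}\|=O(e^{-c_1S_N})$;*

(ii) *some admissible process satisfies $\limsup_{N}e^{c_2S_N}\left(L^{(N)}(1/2)-L^{(N,G)}(1/2)\right)>0$.*

**Proof.** See Appendix A.4. □

**Example 2.** If $\varepsilon_N=(\log N)^{-\gamma}$ with $\gamma>0$, the Pareto limit is guaranteed exactly when $\gamma\le2\alpha$. For $G=0.75$, the value reported for the RePEc citation data by Bertoli-Barsotti et al. (2024a), the critical exponent is $3$. Excluding the top $N^{0.99}$ sources is never enough. Excluding a small fixed fraction $\varepsilon$ gives a polynomial rate, whose worst-case exponent is of order $\varepsilon^{1/(2\alpha)}/\log(1/\varepsilon)$.

**Remark 3.** The argument of Remark 2 reaches only $\gamma\le\alpha$ in Example 2. The additional factor of two arises because a lasting oscillation requires both a long high stretch and a long low stretch of $(R_k)$ within a single window.

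The closest result that we know is due to Lepsveridze and Mossel (2026). They consider recursions $y_{n+1}=\sum_{j\le n}\pi_n(j)y_j$ with probability weights satisfying $(\log n)^{-a}\le n\pi_n(j)\le(\log n)^b$. They show that convergence is guaranteed precisely when $a+b/2\le1$. Our weights satisfy neither bound, as they vanish outside the chosen window and may be concentrated on one term. We do not use their theorem.

### 4.3. A drifting parameter

Next, we let the reference curve depend on $N$ through its parameter as well.

**Proposition 3.** *Let $G\in(0,1)$ and let $(\varepsilon_N)$ be a nonincreasing sequence in $[0,1/2]$. The following are equivalent:*

(a) *an affine process converges uniformly to $L^{(\infty,G)}$ whenever there are $G_N\to G$ such that, for all large $N$, its curve meets $L^{(N,G_N)}$ at some $u_N\le1-\varepsilon_N$;*

(b) *$G<1/2$ or $\lim_N\varepsilon_N>0$.*

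**Proof.** See Appendix A.5. □

In particular, with an unrestricted common point, the exponential limit is guaranteed when $G_N=1/2$ but not when merely $G_N\to1/2$.

**Remark 4.** For $G<1/2$ and $u_N=1-1/N$, the convergence in (a) is a discrete form of Karamata's characterisation of regular variation. For constant $u_N$, it is akin to the classical Mercerian theorems (Bingham et al., 1987, Section 1.6 and Chapter 5). Those results concern one fixed averaging kernel, whereas ours may change at every step.

### 4.4. Processes governed by other indices

We say that a level $c$ of an index $I$ *singles out* $G$ if, for all $0<g<G<g'<1$,
$$\limsup_N I(\boldsymbol p^{(N,g)})<c<\liminf_N I(\boldsymbol p^{(N,g')}).$$
This condition involves only the explicitly known Gini-stable vectors.

**Corollary 1.** *Let $I$ be Schur-convex, and let the level $c$ single out $G$. Assume one of the following:*

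(i) *$G<1/2$;*

(ii) *for some $\delta\in(0,1/2]$, vectors of equal length with $L^p\ge L^q$ on $[0,1-\delta]$ satisfy $I(\boldsymbol p)\le I(\boldsymbol q)$.*

*Then every affine process with $I(\boldsymbol p^{(N)})\to c$ converges uniformly to $L^{(\infty,G)}$. For each $G\ge1/2$, this can fail without (ii), even if $I(\boldsymbol p^{(N)})=c$ for all $N\ge2$.*

**Proof.** See Appendix A.6. □

No continuity, strict monotonicity, or invariance under replication of the population is assumed.

**Example 3.** Consider the 80/20 rule, that is, $I(\boldsymbol p)=1-L^p(0.8)$ and $c=0.8$. Appending a zero to a positive vector strictly increases $0.8-L^p(0.8)$, and the step (1) multiplies the increased value by $b_N$. Hence any vector obeying the rule has a unique affine continuation that obeys it forever.

By Eq. (3), the level singles out $G\approx0.774$, and (ii) holds with $\delta=0.2$. The limit is therefore Pareto Type II with $\alpha\approx1.41$, whatever the initial vector.

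## 5. Conclusion

Under affine growth, the generalised Pareto limit needs far less than a constant Gini index. For the scaled beta and exponential limits, one point in common with the Gini-stable curve at each step is enough. For the Pareto Type II limits, the weights $w_k$ are summable, so the oldest sources retain a lasting influence. Proposition 2 states exactly which exclusion sequences remove it. As $G$ ranges over $(0,1)$, these results recover every finite-mean GPD from arbitrary admissible processes.

The constants $c_1$ and $c_2$ obtained in our proof do not coincide, and their optimal values remain to be found. Our results also do not cover non-affine redistribution rules.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Summing Eq. (2) over $i\le j$, and then summing by parts, we get
$$\Sigma_j^{(N)}=\frac1{T_N}\sum_{k=1}^N(T_k-T_{k-1})\min\left\{1,\frac jk\right\}=\frac jN+\frac j{T_N}\sum_{k=j}^{N-1}\frac{T_k}{k(k+1)}.$$
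Applying this to both $(T_k)$ and $(t_k)$ gives Eq. (4).

The difference $L^{(N,G)}-L^{(N)}$ vanishes at $0$ and $1$ and is linear between the nodes. At $1-j/N$, it has the sign of $A_{j,N}-R_N$. It therefore has a zero in $(0,1-J/N]$ exactly when (5) holds. A zero in $(1-1/N,1)$ forces a zero at $1-1/N$, which proves the last claim. □

We record two consequences. First, with $f_N(s)=T_{\lfloor sN\rfloor}/T_N$,
$$L^{(N)}(1-v)=1-v-v\int_v^1f_N(s)s^{-2}\,ds,\qquad 0<v\le1.\tag{7}$$
Indeed, the two sides agree at the nodes and are affine between them.

Second, if $N\ge4$ and $R_k=\rho$ for $N/4\le k<N$, then
$$L^{(N)}(1/2)-L^{(N,G)}(1/2)=\left(1-\frac\rho{R_N}\right)\left(\frac12-L^{(N,G)}(1/2)\right).\tag{8}$$
The last factor is at least $1/2-L^{(2,G)}(1/2)=G/2$.

### A.2. Two auxiliary lemmas

Let $(J_N)$ be a nondecreasing sequence of integers with $1\le J_N<N$. Put
$$m_N=\min_{J_N\le j<N}A_{j,N},\qquad M_N=\max_{J_N\le j<N}A_{j,N},\qquad\lambda_{j,N}=\frac{w_N}{\sum_{k=j}^Nw_k},$$
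and let $\Delta_N=M_N-m_N$.

**Lemma 2.** *If $R_N\ge m_N$ and the index $i$ attains $m_{N+1}$, then*
$$m_{N+1}-m_N\ge\lambda_{i,N}(R_N-m_N)\ge\lambda_{J_N,N}(R_N-m_N).$$
*If $R_N\le M_N$ and the index $i$ attains $M_{N+1}$, then*
$$M_N-M_{N+1}\ge\lambda_{i,N}(M_N-R_N)\ge\lambda_{J_N,N}(M_N-R_N).$$

**Proof.** We have $J_N\le i\le N$ and
$$A_{i,N+1}=(1-\lambda_{i,N})A_{i,N}+\lambda_{i,N}R_N,$$
where the first term is absent for $i=N$. It remains to note that $m_N\le A_{i,N}\le M_N$ for $i<N$, and that $\lambda_{i,N}$ increases with $i$. □

In particular, if $m_N\le R_N\le M_N$ for all $N\ge n$, then the intervals $[m_N,M_N]$ are nested, and $R_k\in[m_n,M_n]$ for all $k\ge n$. Moreover, $m_n>0$. Otherwise $T_{n-1}=0$, which would give $M_n=0<R_n$.

Our examples use the following rule. Given $R_1,\dots,R_{n-1}$ with $R_{n-1}>0$, and an index $j<n$, we *steer towards $j$* by setting
$$R_N=\max\left\{A_{j,N},\ R_{N-1}\sqrt{t_{N-1}/t_N}\right\},\qquad N\ge n.\tag{9}$$
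Step $N$ is *exact* if $R_N=A_{j,N}$.

**Lemma 3.** *Under the rule (9):*

(a) *$T_N>T_{N-1}$, the value $R_N$ lies between $A_{j,N}$ and $R_{N-1}$, and $L^{(N)}$ meets $L^{(N,G)}$ at some $u\le1-j/N$;*

(b) *from the first exact step on, $R_N$ and $A_{j,N}$ are equal and constant;*

(c) *$R_n\ge R_{n+1}\ge\cdots$, and if step $n$ is not exact, then $R_{n-1}>R_n$.*

**Proof.** We have $T_N\ge T_{N-1}\sqrt{t_N/t_{N-1}}>T_{N-1}$. At a step that is not exact, $A_{j,N}<R_N<R_{N-1}$. As $R_{N-1}=A_{N-1,N}$, Lemma 1 gives (a).

Since $R_N\ge A_{j,N}$, we have $A_{j,N+1}\le R_N$, with equality after an exact step. Substituting this into (9) gives (b) and (c). □

### A.3. Proof of Proposition 1

(i) Take $J_N=1$. By Lemma 1, both parts of Lemma 2 apply for $N\ge N_1$. Adding them yields
$$\Delta_{N+1}\le(1-\lambda_{1,N})\Delta_N=\frac{W_N}{W_{N+1}}\Delta_N .$$
Therefore, for every $j<N$,
$$\left|\frac{A_{j,N}}{R_N}-1\right|\le\frac{\Delta_N}{m_{N_1}}\le\frac{W_{N_1}\Delta_{N_1}}{m_{N_1}}\cdot\frac1{W_N}.$$
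By Eq. (4), this is the required bound at the nodes, and $\Delta_{N_1}/m_{N_1}$ depends only on $G$ and $\boldsymbol p^{(N_1)}$. Linear interpolation extends the bound to $[0,1]$.

(ii) Let $R_1=0$ and $R_2=R_3=1$, so that the curves meet for $N=3$. We repeat the following two moves indefinitely.

First, steer towards $1$. The curves keep meeting, so $R_N\ge m_3>0$. If no step were exact, Eq. (9) would give $R_N\to0$. Hence an exact step occurs. Continue until $R_k$ equals the constant $\rho=A_{1,N}$ for all $N/4\le k<N$.

Second, set $R_N=A_{2,N}$. As $R_1=0$ and $w_1=1/2$,
$$\rho=A_{1,N}=\left(1-\frac1{2W_N}\right)R_N .$$
Thus $T_N>T_{N-1}$, and the curves meet at $1-2/N$. By Eq. (8), their difference at $1/2$ is at least $G/(4W_N)$.

The final assertion follows from (i), (ii), and Eq. (6). □

### A.4. Proof of Proposition 2

It suffices to prove (i) and (ii), which give the equivalence when $\varepsilon_N\le\varepsilon_*$ eventually. In the remaining case, $\varepsilon_N>\varepsilon_*$ for all $N$. Then $S_N\to\infty$, and convergence follows from (i) applied to the constant sequence $\varepsilon_*$.

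Increasing $N_1$ changes $S_N$ by a constant, so we assume $\varepsilon_N\le\varepsilon_*\le1/64$ throughout. Further smallness conditions on $\varepsilon_*$, depending only on $G$, are imposed below.

**Tail weights.** Put
$$x_k=\sum_{l\ge k}w_l=\frac{\alpha t_k}{k},\qquad\beta=\frac{1-2^{-1/\alpha}}2 .$$
Then $w_k/x_k\to0$, and $x_kk^{1/\alpha}$ has a positive limit. For all sufficiently large $i$ and all $k\ge i$, we thus have
$$\frac12\left(\frac ki\right)^{1/\alpha}\le\frac{x_i}{x_k}\le2\left(\frac ki\right)^{1/\alpha},\qquad x_i-x_{2i}\ge\beta x_i.\tag{10}$$

**Splitting the series.** Both parts use integers $N_1\le n_0<n_1<\cdots$ satisfying
$$\varepsilon_{n_r}^{-1/3}\le n_{r+1}/n_r\le\varepsilon_{n_r}^{-4}.\tag{11}$$
Write $h_r=\varepsilon_{n_r}^{1/(2\alpha)}$, and call $r$ *regular* if $\varepsilon_{n_{r+1}}\ge\varepsilon_{n_r}/2$. Along the irregular indices, $h_r$ decreases at least geometrically, so these terms have a finite sum.

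The function $\phi(\varepsilon)=\varepsilon^{1/(2\alpha)}/\log(1/\varepsilon)$ is increasing, and $\phi(\varepsilon/2)\ge\phi(\varepsilon)/4$ for $\varepsilon\le1/2$. The sum of $1/k$ over $n_r<k\le n_{r+1}$ lies between $\frac12\log(n_{r+1}/n_r)$ and $\log(n_{r+1}/n_r)$. Hence
$$S_{n_{r+1}}-S_{n_r}\le4h_r\quad\text{for all }r,\qquad S_{n_{r+1}}-S_{n_r}\ge\frac{h_r}{24}\quad\text{for regular }r.\tag{12}$$

**Proof of (i).** Let $J_N=\max\{1,\lfloor N\varepsilon_N\rfloor\}$. This sequence is nondecreasing, and $J_N\ge N\varepsilon_N/2$. By Lemma 1, after increasing $N_1$, we have $m_N\le R_N\le M_N$ for all $N\ge N_1$.

Take $n_0$ large and $n_{r+1}=2\lceil n_r\varepsilon_{n_r}^{-3}\rceil$, which satisfies (11). Assume $\varepsilon_*^{1/(2\alpha)}\le\beta$. We claim that
$$\Delta_{n_{r+1}}\le\left(1-\frac{\beta h_r}{25}\right)\Delta_{n_r}\qquad\text{for every regular }r.\tag{13}$$

Fix a regular $r$, and abbreviate
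$$n=n_r,\qquad\varepsilon=\varepsilon_n,\qquad h=h_r,\qquad\eta=\frac{\beta h}{25},\qquad\zeta=\frac h5,\qquad Q=\frac{n_{r+1}}2 .$$
For $n\le k\le2Q$, regularity gives $J_k\ge k\varepsilon/4$. As $Q\ge n\varepsilon^{-3}$, it follows that $J_Q\ge n$ and $J_{J_Q}\ge n/(16\varepsilon)\ge n$.

We may assume $\Delta_n>0$. The argument below uses only the averaging relations, and these are preserved by affine changes of $(R_k)$. We may thus normalise so that $m_n=0$ and $M_n=1$. Then $R_k\in[0,1]$ for all $k\ge n$.

Suppose that (13) fails. Then $m_k\le\eta$ and $M_k\ge1-\eta$ for $n\le k\le2Q$. These assumptions are symmetric under $R\mapsto1-R$. Define
$$Y_q=A_{q,2q},\qquad B_i=\frac1{x_i}\sum_{k\ge i}w_kR_k .$$

*Step 1. If $J_Q\le q\le Q$ and $Y_q\ge1/3$, then there is an index $i$ with*
$$J_q\le i<q,\qquad x_q\le\zeta x_i,\qquad B_i\le\zeta.\tag{14}$$

For $q\le k<2q$, let $i_k$ attain $m_{k+1}$. Let $i=i_l$ be the smallest of these indices, so that $i\ge J_q\ge n$. As $\lambda_{i_k,k}\ge w_k/x_i$, Lemma 2 gives
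$$\eta\ge m_{2q}-m_q\ge\frac1{x_i}\sum_{k=q}^{2q-1}w_k(R_k-m_k)\ge\left(\frac13-\eta\right)\frac{x_q-x_{2q}}{x_i}\ge\frac{\beta x_q}{4x_i}.$$
Thus $x_q/x_i\le4\eta/\beta\le\zeta<1$, and in particular $i<q$. Furthermore,
$$B_i\le A_{i,l+1}+\frac{x_{l+1}}{x_i}\le m_{l+1}+\frac{x_q}{x_i}\le\eta+\frac{4\eta}\beta\le\zeta .$$
This proves (14). By symmetry, if $Y_q\le2/3$, there is an index $j$ with
$$J_q\le j<q,\qquad x_q\le\zeta x_j,\qquad B_j\ge1-\zeta.\tag{15}$$

*Step 2. Some $q\in[J_Q,Q]$ satisfies $1/3\le Y_q\le2/3$.*

By symmetry, assume $Y_Q\ge1/2$. Step 1 supplies $i\in[J_Q,Q)$ with $B_i\le\zeta$. By (10), $Y_i\le B_i/\beta\le1/5$.

The averages $Y_q$ and $Y_{q+1}$ involve numbers in $[0,1]$. Their index sets differ in three elements of total weight $o(x_q)$, while each set has weight at least $\beta x_{q+1}$. Hence $|Y_{q+1}-Y_q|<1/3$ for $q\ge n$, provided that $n_0$ is large. The first $q\ge i$ with $Y_q\ge1/3$ is as required.

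*Step 3. The two indices cannot fit in one window.*

For this $q$, both (14) and (15) hold. By symmetry, assume $i\le j$. Then
$$\zeta x_i\ge B_ix_i\ge B_jx_j\ge\frac{x_j}2\ge\frac{x_q}{2\zeta},$$
so that $x_i/x_q\ge25/(2h^2)$. On the other hand, $i\ge J_q\ge q\varepsilon/4$, and (10) gives
$$\frac{x_i}{x_q}\le2\left(\frac4\varepsilon\right)^{1/\alpha}\le\frac8{h^2}.$$
This contradiction proves (13).

We return to the original scale of $(R_k)$. The sequence $\Delta_N$ is nonincreasing, and the irregular $h_r$ are summable. Therefore (12) and (13) give $\Delta_N=O(e^{-\beta S_N/100})$. Let $c_1=\min\{\theta,\beta/100\}$.

For $N_1\le j<N$, both $A_{j,N}$ and $R_N$ lie in $[m_j,M_j]$. By Eq. (4), $D_j^{(N,G)}\le jx_j/t_N=\alpha t_j/t_N$. Consequently, uniformly in $j$,
$$\left|D_j^{(N)}-D_j^{(N,G)}\right|\le\frac{\alpha t_j}{t_N}\,\frac{\Delta_j}{m_{N_1}}=O\left((j/N)^\theta e^{-c_1S_j}\right)=O\left(e^{-c_1S_N}\right).$$
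The last step uses $S_N-S_j\le\log(N/j)$. For $j<N_1$, the ratio $A_{j,N}/R_N$ is bounded, so the difference is $O(N^{-\theta})=O(e^{-c_1S_N})$. This proves (i).

**Proof of (ii).** Choose an integer $K$ with $K^\theta>4$, so that $t_{Kn}>4t_n$ for large $n$. Assume $4K\varepsilon_*^{1/(2\alpha)}\le1/2$. Take $n_0$ large and
$$n_{r+1}=\left\lfloor n_r\varepsilon_{n_r}^{-1/2}\right\rfloor .$$
Then (11) holds, and $n_{r+1}\ge n_r\varepsilon_{n_r}^{-1/2}/2\ge4Kn_r$.

Call the range $n_r\le N<n_{r+1}$ *phase $r$*. Put $R_k=\rho_0=1$ for $k<n_1$, and $R_k=\rho_1=2$ in phase $1$. In phase $r\ge2$, steer towards $j_r=Kn_{r-2}$. By Lemma 3(a), this defines an affine process with all $R_k\in[1,2]$.

An exact step occurs in phase $r$ no later than $Kn_r$. Otherwise we would have
$$R_{Kn_r}\le2\sqrt{t_{n_r-1}/t_{Kn_r}}<1 .$$
Thus $R_k$ equals a constant $\rho_r$ for $Kn_r\le k<n_{r+1}$. By Lemma 3(b) and (c), all values in phase $r$ lie between $\rho_{r-1}$ and $\rho_r$. If $\rho_r>\rho_{r-1}$, then already $R_{n_r}=\rho_r$.

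The process is admissible. For $n_r\le N\le Kn_r$, this follows from Lemma 3(a), because
$$\frac{j_r}N\ge\frac{n_{r-2}}{n_r}\ge\sqrt{\varepsilon_{n_{r-2}}\varepsilon_{n_{r-1}}}\ge\varepsilon_N .$$
In the rest of the phase, $R_N=R_{N-1}$, so the curves meet at $u=1/N$.

Next, we bound $d_r=|\rho_r-\rho_{r-1}|$ from below. The values $R_k$ with $j_r\le k<n_r$ lie between $\rho_{r-2}$ and $\rho_{r-1}$. By Lemma 3(a), so do all values in phase $r$.

Now $\rho_r=A_{j_r,N}$ for some $N\ge n_r$. In this average, the terms with $k<n_{r-1}$ equal $\rho_{r-2}$. By (10), the remaining terms have relative weight at most
$$\frac{x_{n_{r-1}}}{x_{j_r}}\le2\left(\frac{Kn_{r-2}}{n_{r-1}}\right)^{1/\alpha}\le4Kh_{r-2}\le\frac12 .$$
Hence $|\rho_r-\rho_{r-2}|\le4Kh_{r-2}d_{r-1}$. The differences $\rho_r-\rho_{r-1}$ therefore alternate in sign, and
$$d_r\ge(1-4Kh_{r-2})d_{r-1}\ge e^{-8Kh_{r-2}}d_{r-1}.$$
By (12) and the summability of the irregular terms, $\sum_{s<r}h_s\le24S_{n_r}+O(1)$. With $c_2=192K$, we obtain $d_r\ge c\,e^{-c_2S_{n_r}}$ for some $c>0$.

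Finally, let $r$ be odd and $N=n_r$. Then $R_k=\rho_{r-1}$ for $N/4\le k<N$, and $R_N=\rho_{r-1}+d_r\le2$. Eq. (8) gives
$$L^{(N)}(1/2)-L^{(N,G)}(1/2)\ge Gd_r/4,$$
which proves (ii). □

### A.5. Proof of Proposition 3

**(b) implies (a).** Let $\delta=\lim_N\varepsilon_N$ and $J_N=\max\{1,\lfloor\delta N\rfloor\}$. By (b), the integral $\int_\delta^1s^{\theta-2}ds$ is finite. Fix a positive $\kappa$ smaller than its reciprocal.

Choose $0<\theta'<\theta<\theta''$ so close together that $d=\theta''-\theta'<\kappa$, and that the corresponding reciprocals for $\theta'$ and $\theta''$ also exceed $\kappa$. Primes will mark quantities computed with these parameters. Note that $G''<G<G'$.

Since $w_k'$ is asymptotically proportional to $k^{\theta'-2}$,
$$N\lambda'_{J_N,N}\to\left(\int_\delta^1s^{\theta'-2}ds\right)^{-1},$$
and likewise for $\theta''$. Thus both $\lambda'_{J_N,N}$ and $\lambda''_{J_N,N}$ are at least $\lambda=\kappa/N$ for large $N$.

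Eventually $G''<G_N<G'$. By Lemma 1 and the monotonicity of $D_j^{(N,g)}$ in $g$, some $j\ge J_N$ has $D_j^{(N)}\le D_j^{(N,G')}$, and some $j\ge J_N$ has $D_j^{(N)}\ge D_j^{(N,G'')}$, with $j<N$ in both cases. By Eq. (4), $R'_N\ge m'_N$ and $R''_N\le M''_N$.

Put $U_N=t''_NM''_N$ and $V_N=t'_Nm'_N$. Then $0<V_N\le T_N\le U_N$, and Lemma 2 yields
$$U_{N+1}\le\left(1+\frac{\theta''}N\right)\big((1-\lambda)U_N+\lambda T_N\big),\qquad V_{N+1}\ge\left(1+\frac{\theta'}N\right)\big((1-\lambda)V_N+\lambda T_N\big).$$
Let $z_N=U_N/V_N-1\ge0$. Dividing these inequalities and using $T_N\ge V_N$, we get $1+z_{N+1}\le(1+d/N)(1+(1-\lambda)z_N)$. Hence
$$z_{N+1}\le\left(1-\frac{\kappa-d}N\right)z_N+\frac dN,$$
and so $\limsup_Nz_N\le d/(\kappa-d)$.

For $J_N\le j<N$,
$$\frac1{1+z_N}\le\frac{V_N}{T_N}\le\frac{D_j^{(N)}}{D_j^{(N,G')}}\le\frac{D_j^{(N)}}{D_j^{(N,G)}}\le\frac{D_j^{(N)}}{D_j^{(N,G'')}}\le\frac{U_N}{T_N}\le1+z_N .$$
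As $d$ can be arbitrarily small, $L^{(N)}\to L^{(\infty,G)}$ uniformly on $[0,1-\delta]$. This finishes the case $\delta=0$.

Let $\delta>0$. The functions $f_N$ are nondecreasing with values in $[0,1]$, so Helly's selection theorem applies. By Eqs. (3) and (7), each subsequential limit $f$ satisfies
$$\int_v^1\left(f(s)-s^\theta\right)s^{-2}ds=0\qquad\text{for }\delta\le v\le1 .$$
As $f$ is monotone, it equals $s^\theta$ on $(\delta,1)$. Thus $f_N(\sigma)\to\sigma^\theta$ for every $\sigma\in(\delta,1)$.

Applying $N\mapsto\lfloor\sigma N\rfloor$ a fixed number $r$ of times gives indices $k_N\sim\sigma^rN$ with $T_{k_N}/T_N\to\sigma^{r\theta}$. Every number in $(0,1)$ has the form $\sigma^r$. Monotonicity of $(T_k)$ now gives $f_N(s)\to s^\theta$ on all of $(0,1)$. By Eq. (7), $L^{(N)}\to L^{(\infty,G)}$ pointwise, and hence uniformly.

**(a) implies (b).** Suppose that $G\ge1/2$ and $\varepsilon_N\to0$. Consider the process encoded by
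$$T_N=t_N+t_{2^{\lfloor\log_2N\rfloor}}.\tag{16}$$
Here $1\le R_N\le2$, so all the ratios $D_j^{(N)}/D_j^{(N,G)}$ lie in $[1/2,2]$.

Let $j=j_N=\max\{1,\lceil N\varepsilon_N\rceil\}$, so that $j_N/N\to0$. For $g\in(0,1)$, Eq. (4) expresses $D_j^{(N,g)}/D_j^{(N,G)}$ as a $w$-weighted average over $j\le k<N$. Its terms are comparable to $(k/N)^{1/g-1/G}$, uniformly in $k$ and $N$.

The weight $w_k$ is of order $k^{\theta-2}$, with $\theta\le1$. For every $\sigma>0$, the relative weight of the indices $k\ge\sigma N$ therefore tends to $0$. It follows that
$$\frac{D_{j_N}^{(N,g)}}{D_{j_N}^{(N,G)}}\to\begin{cases}0,&g<G,\\ \infty,&g>G.\end{cases}\tag{17}$$
By continuity and strict monotonicity in $g$, for large $N$ there is a unique $G_N$ with $D_{j_N}^{(N)}=D_{j_N}^{(N,G_N)}$, and $G_N\to G$. The curves $L^{(N)}$ and $L^{(N,G_N)}$ meet at $1-j_N/N\le1-\varepsilon_N$.

However, along $N=2^r$,
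$$b_{N-1}=\frac{T_{N-1}}{T_N}\to\frac{1+2^{-\theta}}2<1,$$
and Eq. (1) gives $L^{(N)}(u)\ge(1-b_{N-1})u$. By Eq. (3), $L^{(\infty,G)}$ has derivative $0$ at $u=0$. It cannot be the limit of $L^{(N)}$, so (a) fails. □

### A.6. Proof of Corollary 1

In case (i), put $\delta=0$. Fix $g<G<g'$. For large $N$,
$$I(\boldsymbol p^{(N,g)})<I(\boldsymbol p^{(N)})<I(\boldsymbol p^{(N,g')}).$$
By the monotonicity of $I$, there are points $u,u'\in(0,1)$, both at most $1-\delta$, such that
$$L^{(N)}(u)<L^{(N,g)}(u),\qquad L^{(N)}(u')>L^{(N,g')}(u').$$
Apply the intermediate value theorem on the segment from $(u,g)$ to $(u',g')$. It shows that $L^{(N)}$ meets a Gini-stable curve with parameter in $[g,g']$ at a point not exceeding $1-\delta$. Letting $g$ and $g'$ tend to $G$ sufficiently slowly with $N$, we obtain parameters $G_N\to G$. Proposition 3 with $\varepsilon_N=\delta$ gives the convergence.

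For the last assertion, let $G\ge1/2$. Define, for $\boldsymbol p\in\wp_+^{(N)}$ and $N\ge2$,
$$I(\boldsymbol p)=\psi\left(\frac{D_1^p}{D_1^{(N,G)}}\right),\qquad\psi(y)=\max\{y-2,0\}+\min\{y-1/2,0\}.$$
This index is Schur-convex. By (17) with $j_N=1$, its level $0$ singles out $G$. The process (16) satisfies $I(\boldsymbol p^{(N)})=0$ for all $N\ge2$, and it does not converge to $L^{(\infty,G)}$. □

## References

Bertoli-Barsotti, L., Gagolewski, M., Siudem, G., & Żogała-Siudem, B. (2024a). Gini-stable Lorenz curves and their relation to the generalised Pareto distribution. *Journal of Informetrics*, *18*, Article 101499. arXiv:2304.07480.

Bertoli-Barsotti, L., Gagolewski, M., Siudem, G., & Żogała-Siudem, B. (2024b). Equivalence of inequality indices in the three-dimensional model of informetric impact. *Journal of Informetrics*, *18*, Article 101566. arXiv:2304.07479.

Bingham, N. H., Goldie, C. M., & Teugels, J. L. (1987). *Regular variation*. Cambridge University Press.

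Egghe, L. (1990). The duality of informetric systems with applications to the empirical laws. *Journal of Information Science*, *16*, 17–27.

Egghe, L. (2005). *Power laws in the information production process: Lotkaian informetrics*. Elsevier.

IMO (2018). *59th International Mathematical Olympiad: Shortlisted problems with solutions*, Problem A4. Cluj-Napoca.

Lepsveridze, S., & Mossel, E. (2026). Sharp threshold for the convergence of nonstationary averaging. arXiv:2603.16678.

Marshall, A. W., Olkin, I., & Arnold, B. C. (2011). *Inequalities: Theory of majorization and its applications* (2nd ed.). Springer.

Pickands III, J. (1975). Statistical inference using extreme order statistics. *The Annals of Statistics*, *3*, 119–131.

Siudem, G., Nowak, P., & Gagolewski, M. (2022). Power laws, the Price model, and the Pareto type-2 distribution. *Physica A*, *606*, Article 128059.

Siudem, G., Żogała-Siudem, B., Cena, A., & Gagolewski, M. (2020). Three dimensions of scientific impact. *Proceedings of the National Academy of Sciences*, *117*, 13896–13900.
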